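\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\Lg}{\mathcal{SROIQM}^{\subseteq}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Links}{\mathcal{L}}
\newcommand{\Ctwo}{\mathcal{C}^2}
\newcommand{\eqm}{=_{\mathsf{m}}}
\newcommand{\rin}{\mathsf{in}}
\newcommand{\rhas}{\mathsf{has}}
\newcommand{\rsub}{\mathsf{sub}}
\newcommand{\rsup}{\mathsf{sup}}
\newcommand{\rdis}{\mathsf{dis}}
\newcommand{\rov}{\mathsf{ov}}
\newcommand{\Set}{\mathsf{Set}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Con}{\mathsf{Con}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\topp}{\mathsf{top}}
\newcommand{\eps}{\mathrel{\varepsilon}}
\newcommand{\n}[1]{\mathit{#1}}

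\begin{document}

\title{Decidable Reasoning for $\SROIQ$ with Meta-modelling and Uncounted Roles for Membership, Inclusion and Disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The meta-modelling of Motz, Rohrer and Severi turns classes into well-founded sets that belong to the domain, but its language has no roles for the relations between these sets. We extend $\SROIQ$ with their Mboxes and with built-in roles for membership, inclusion and disjointness. These roles have their exact set-theoretic meaning on all classes, whether or not the classes have names. We prove that consistency over transitive domains of finite but unprescribed level is decidable, provided that the built-in roles occur only in assertions and in existential and universal restrictions. Our algorithm is not elementary. Decidability carries over to two semantics that allow circular membership. Consistency becomes undecidable if membership may be counted in both directions. Over well-founded sets, it also becomes undecidable if a role for overlapping is added.

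\keywords{Description Logic, Meta-modelling, Subclass role, Well-founded sets, Consistency, Decidability}
\end{abstract}

\section{Introduction}

Motz, Rohrer and Severi \cite{MRS14} integrate two geographic ontologies in which rivers appear once as an individual $\n{river}$ and once as a concept $\n{River}$. Their axiom $\n{river}\eqm\n{River}$ makes both names denote the same set. The domain then contains objects, sets of objects, sets of such sets and so on, and the user never has to say how many levels there are.

Once classes are in the domain, one wants to say how they are related. OWL Full offers \texttt{rdf:type}, \texttt{rdfs:subClassOf} and \texttt{owl:disjointWith} for this purpose, and defines each by an ``if and only if'' condition on class extensions \cite{RDF}. However, OWL Full is undecidable \cite{Motik}. The logic $\mathcal{ALCQM}$ of \cite{MRS14} is decidable, but has no such roles. Two examples show what is missing.

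\begin{example}\label{ex:sub}
Every subclass of a regulated class is regulated, and $\n{river}$ is regulated. An office manages some class, not further identified, all of whose instances are rivers. It should follow that the office manages a regulated class. A transitive role along which instances are inherited does not give this conclusion, because nothing forces the role to hold when one extension is included in another.
\end{example}

\begin{example}\label{ex:dis}
A monitoring programme is a class of sites that has an instance in common with every hydrographic class. This statement ranges over all pairs of classes and asks for a third object for each pair.
\end{example}

In this paper we add Mboxes and the three relations to $\SROIQ$, the logic underlying OWL~2 DL \cite{HKS}. The new roles and their inverses may be used in assertions and under $\exists$ and $\forall$. They may not be used in number restrictions, self restrictions or role axioms. Ordinary roles keep all the features of $\SROIQ$ and may connect objects of any levels. As in \cite{MRS14}, each model has some finite number of levels. We also require that the members of a class in the domain are in the domain.

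Our main result is that consistency in this logic is decidable (Theorem~\ref{thm:main}). The same follows for two semantics without well-foundedness, one intensional and one extensional (Corollary~\ref{cor:hilog}). We then show that two small extensions are undecidable. The first allows number restrictions on membership and its inverse (Theorem~\ref{thm:count}). The second has no number restrictions, and adds over well-founded sets a role for classes that are different and have a common instance (Theorem~\ref{thm:overlap}).

The tableau of \cite{MRS14} guesses which of the finitely many named classes are equal and creates a witness for each difference. Here there may be infinitely many classes, and every failure of inclusion or disjointness needs a witness. A witness may itself have to be a class, which then has to be different from all other classes and needs further witnesses. We break this circle by temporarily splitting each class into a point and an extension, as punning does. We make the split structure small, and then show that its points and extensions can be matched again in a well-founded way.

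\paragraph{Related Work.}
The approach of \cite{MRS14} was extended to $\mathcal{SHIQ}$ in \cite{MRS15}, and its $\mathcal{ALC}$ version is ExpTime-complete \cite{Martinez}. Zalewski and Hitzler study extensional meta-modelling without well-foundedness \cite{ZH}. Other decidable approaches fix the layers in advance \cite{Pan} or use an intensional semantics \cite{Motik,DLR}. None of these logics has roles for the relations between arbitrary classes.

Glimm et al.\ encode instance and subclass roles for the named classes of an ontology \cite{Glimm}. Lenzerini et al.\ allow TBox atoms in queries over OWL~2 QL \cite{LLP}. The closest work is that of Kubincov\'a, K\v{l}uka and Homola, who add a freely usable instance role to $\SROIQ$ under an intensional semantics and prove decidability by reduction \cite{KKH}. The same group has also proposed a subsumption role \cite{Homola}. We know of no earlier decidability result for an expressive Description Logic with an instance role in which a subclass role coincides with inclusion on all classes, including the anonymous ones.

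Giordano and Policriti add a power-set constructor to $\mathcal{ALC}$ \cite{GP}. It amounts to a universal restriction on the inverse of membership. Their domains are transitive like ours, but their main logic assumes neither extensionality nor well-foundedness. Lutz and Wolter study modal logics of the RCC5 relations between regions \cite{LW}. Those logics have no membership, and they have proper inclusion and partial overlap, which our positive result does not cover.

Several ingredients of our proof have known ancestors. Combining theories through the cardinalities of shared sets follows Wies et al.\ \cite{WPK}. Keeping rare elements (``kings'') and taking several copies of the others comes from two-variable logic \cite{GKV}, as does the choice of least and greatest representatives \cite{Otto}. Pumping cycles of sets is central to formative processes in computable set theory \cite{CU}. Enlarging a solution of linear constraints until non-linear upper bounds become harmless is used in \cite{Givan}.

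\paragraph{Organization of the paper.}
Section~\ref{sec:case} returns to the geographic scenario, and Section~\ref{sec:logic} defines the logic. The algorithm is given in Section~\ref{sec:algo} and proved correct in Section~\ref{sec:correct}. Section~\ref{sec:undec} treats the undecidable extensions, and Section~\ref{sec:concl} lists open questions.

\section{Case Study on Geography}\label{sec:case}

We continue the scenario of \cite{MRS14}, with the axioms $\n{river}\eqm\n{River}$ and $\n{lake}\eqm\n{Lake}$. The roles $\rin$, $\rsub$ and $\rdis$ stand for ``is an instance of'', ``is a subclass of'' and ``is disjoint from''. The inverses of the first two are $\rhas$ and $\rsup$. The concept $\Set$ contains all classes in the domain.

The first gain is that policies apply to classes that have no name. Example~\ref{ex:sub} is written
\[
\begin{array}{c}
\n{Regulated}\sqsubseteq\forall\rsup.\n{Regulated},\qquad \n{Regulated}(\n{river}),\\[2pt]
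(\exists\n{manages}.(\Set\sqcap\forall\rhas.\n{River}))(\n{environment}).
\end{array}
\]
These axioms entail $(\exists\n{manages}.\n{Regulated})(\n{environment})$.

The second gain is that one family of classes can be compared with another. Example~\ref{ex:dis} is the single axiom
\[
\n{Programme}\sqsubseteq\Set\sqcap\forall\rdis.\neg\n{HydrographicObject}.
\]
It needs no change when another ontology contributes new hydrographic classes.

The third gain is that number restrictions on ordinary roles count actual sets. Suppose that $\n{Lake}\equiv\{\n{deRocha}\}\sqcup\{\n{delSauce}\}$. Then the assertion
\[
({\geq}5\,\n{manages}.\exists\rsub.\{\n{lake}\})(\n{environment})
\]
is inconsistent, because $\n{Lake}$ has at most four subclasses.

\section{$\Lg$}\label{sec:logic}

We assume familiarity with $\SROIQ$ and its usual regularity and simplicity conditions \cite{HKS}. Its roles are called \emph{ordinary}. The \emph{built-in roles} are $\rin,\rhas,\rsub,\rsup$ and $\rdis$.

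\begin{definition}[Ontology in $\Lg$]
Concepts are formed with the constructors of $\SROIQ$ on ordinary roles, and with $\exists\rho.C$ and $\forall\rho.C$ for built-in roles $\rho$. An ontology consists of a Tbox and an Abox over these concepts, a $\SROIQ$ Rbox on ordinary roles, and an Mbox. The Abox may also contain $\rho(a,b)$ and $\neg\rho(a,b)$ for built-in $\rho$. The Mbox is a finite set of axioms $a\eqm A$, where $a$ is an individual and $A$ a concept name.
\end{definition}

Given a non-empty set $S_0$ of atoms, put $S_{n+1}=S_n\cup\mathcal{P}(S_n)$. Atoms are not sets and have no members. The \emph{level} $\lev(x)$ is the least $n$ with $x\in S_n$. Thus $x\in y$ implies $\lev(x)<\lev(y)$, and $x\subseteq y$ implies $\lev(x)\le\lev(y)$. We write $x\subseteq y$ only for sets.

\begin{definition}[Model of an Ontology in $\Lg$]\label{def:model}
An interpretation $\Int$ with domain $\Delta$ is a model of $\Ont$ if the following hold.
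\begin{enumerate}
\item $\Delta\subseteq S_N$ for some $S_0$ and some $N\in\mathbb{N}$, and $\Delta$ is transitive, i.e.\ $x\in y\in\Delta$ implies $x\in\Delta$.
\item On $\Delta$, the role $\rin$ is membership, $\rsub$ is inclusion between sets and $\rdis$ is disjointness between sets. The roles $\rhas$ and $\rsup$ are the inverses of $\rin$ and $\rsub$.
\item $\Int$ satisfies the Tbox, the Abox and the Rbox, and $a^\Int=A^\Int$ for each $a\eqm A$ in the Mbox.
\end{enumerate}
The ontology is \emph{consistent} if it has a model.
\end{definition}

We abbreviate $\exists\rsub.\top$ by $\Set$. Transitivity is not required in \cite{MRS14}, but the canonical models built there are transitive. Hence an $\mathcal{ALCQM}$-ontology is consistent in the sense of \cite{MRS14} exactly when it is consistent in ours.

\begin{example}\label{ex:infinite}
The axioms $A\sqsubseteq\exists\rsub.B$, $B\sqsubseteq\exists\rsub.A$, $A\sqcap B\sqsubseteq\bot$ and $A(a)$ force an infinite increasing chain of sets. They have a model inside $S_1$ but no finite model. Adding $\top\sqsubseteq\Set$ makes them inconsistent, since a transitive subset of $S_N$ without atoms is finite.
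\end{example}

\begin{theorem}[Decidability]\label{thm:main}
Consistency of ontologies in $\Lg$ is decidable. So is the existence of a finite model.
\end{theorem}

Subsumption and instance checking reduce to consistency as usual. So does entailment of $a\eqm A$, since by transitivity this axiom is equivalent to
\begin{equation}\label{eq:mbox}
\Set(a)\quad\text{and}\quad A\equiv\exists\rin.\{a\}.
\end{equation}

\section{Checking Consistency of an Ontology in $\Lg$}\label{sec:algo}

The algorithm first separates the ordinary roles from the built-in ones. It then searches for a finite description of a possibly infinite model.

Let $\Ctwo$ be two-variable first-order logic with counting quantifiers, over unary and binary predicates. We use two known results. The first is the elimination of role chains in \cite{Kazakov}, which adds concept names and changes the interpretation of non-simple roles only.

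\begin{proposition}[\cite{Kazakov}]\label{prop:c2}
From a $\SROIQ$-ontology one can compute a $\Ctwo$-sentence $\varphi$ with the following property. A domain together with an interpretation of the concept names of the ontology can be expanded to a model of the ontology if and only if it can be expanded to a model of $\varphi$.
\end{proposition}

Fix finitely many unary predicates. The \emph{colour} of an element is the set of those that it satisfies. The \emph{census} of a structure gives for each colour the number of its elements, as a value in $\mathbb{N}\cup\{\infty\}$. Let $\Sp(\varphi)$ be the set of censuses of models of $\varphi$. By the L\"owenheim--Skolem theorem, each of them is the census of an at most countable model.

\begin{proposition}[\cite{BKT}; see also \cite{PH,KT}]\label{prop:spectrum}
For a $\Ctwo$-sentence $\varphi$, one can compute a representation of $\Sp(\varphi)$ as a finite union of sets of the following form. Some fixed coordinates are $\infty$, and the vector of the others ranges over
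\[
\{\mathbf{b}+\alpha_1\mathbf{p}_1+\dots+\alpha_s\mathbf{p}_s\mid\alpha_1,\dots,\alpha_s\in\mathbb{N}\},
\]
where $\mathbf{b},\mathbf{p}_1,\dots,\mathbf{p}_s$ are vectors of natural numbers.
\end{proposition}

In \cite{BKT} the cardinalities are described by an existential Presburger formula over $\mathbb{N}\cup\{\infty\}$. The form above results by fixing which variables are infinite and using the effective semilinearity of Presburger sets.

\begin{definition}[Separated Ontology]
A \emph{link} is an axiom $E\equiv\exists\rho.X$ with concept names $E,X$ and a built-in role $\rho$. A \emph{separated ontology} $(\varphi,\Links)$ consists of a $\Ctwo$-sentence without built-in roles and a finite set of links. Its models are the interpretations that satisfy $\varphi$, $\Links$ and the first two clauses of Definition~\ref{def:model}.
\end{definition}

\begin{lemma}\label{lem:separate}
From an ontology in $\Lg$ one can compute a separated ontology that has models on the same domains.
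\end{lemma}

\begin{proof}
Remove the Mbox by (\ref{eq:mbox}). Rewrite $\rho(a,b)$ as $(\exists\rho.\{b\})(a)$, similarly for $\neg\rho(a,b)$, and rewrite $\forall\rho.C$ as $\neg\exists\rho.\neg C$. While a built-in role remains, take an innermost $\exists\rho.C$ with $\rho$ built-in and new names $E,X$. Replace $\exists\rho.C$ by $E$, add the axiom $X\equiv C$, and put $E\equiv\exists\rho.X$ into $\Links$. Apply Proposition~\ref{prop:c2} to the $\SROIQ$-ontology that remains. \qed
\end{proof}

From now on $(\varphi,\Links)$ is fixed, and colours refer to its unary predicates. The finite descriptions of models have two sorts of elements. A rigid element stands for one object and a fluid element for infinitely many.

\begin{definition}[Sketch]\label{def:sketch}
Consider a finite set $U$ of coloured elements. Each is marked as an atom or a set, and also as \emph{rigid} or \emph{fluid}. Let $\eps$ be an acyclic relation on $U$ such that $z\eps x$ only if $x$ is a set. The \emph{extension} of a set $x$ is $\{z\mid z\eps x\}$. Interpret $\rin$ by $\eps$, and $\rsub$ and $\rdis$ by inclusion and disjointness of the extensions of sets. This structure is a \emph{sketch} if:
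\begin{description}
\item[\rm(S1)] different rigid sets have different extensions;
\item[\rm(S2)] every fluid set $x$ has a fluid member that belongs to no rigid $y$ with $\rsub(y,x)$;
\item[\rm(S3)] all links hold;
\item[\rm(S4)] its census, with each fluid element counted $\infty$ times, is in $\Sp(\varphi)$.
\end{description}
\end{definition}

For instance, the infinite chain of Example~\ref{ex:infinite} is described by one fluid atom and two fluid sets, one in $A$ and one in $B$, that both contain this atom.

We now fix the size up to which sketches are searched. The meaning of the numbers is explained in the next section. Let $g$ be the number of colours. Let $\beta\geq1$ bound all entries of the vectors $\mathbf{b}$ and $\mathbf{p}_1+\dots+\mathbf{p}_s$ in the representation of $\Sp(\varphi)$. For $k\geq1$ define
\begin{equation}\label{eq:bounds}
\begin{array}{ll}
n=kg, & \tau=2(n+1)(n+g)2^{5(n+g)},\\[2pt]
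r_0=0,\quad r_{h+1}=n+2^{n+r_h},\qquad & r=r_\tau,\\[2pt]
d=12\,\tau\,2^{r+2^n}, & c=d+r+\tau2^d .
\end{array}
\end{equation}
Let $m$ be the least number with $m\geq k$ and $2^m>\beta(6c^2m+1)$. Put
\[
L(k)=6c^2m,\qquad F(k)=r+\beta(k+1).
\]
Finally let $k_0=1$, $k_{i+1}=F(k_i)$ and $B=\max_{0\le i\le g}\,g\beta(L(k_i)+1)$.

\emph{The algorithm} separates the input ontology and computes $B$. It answers ``consistent'' if and only if there is a sketch with at most $B$ elements.

\section{Correctness of the Algorithm for $\Lg$}\label{sec:correct}

We prove termination, soundness and completeness, using these names as in \cite{MRS14}. Most of the work is in soundness.

\begin{theorem}[Termination]\label{thm:term}
The algorithm terminates on every ontology in $\Lg$.
\end{theorem}

\begin{proof}
The number $B$ is computable, and there are finitely many candidates of size at most $B$ up to isomorphism. Conditions (S1)--(S3) are finite checks, and (S4) is decidable by Proposition~\ref{prop:spectrum}. \qed
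\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $(\varphi,\Links)$ has a model, then it has a sketch with at most $B$ elements. If it has a finite model, then it has such a sketch without fluid elements.
\end{theorem}

For the proof, fix a model with domain $\Delta$ and census $v$. We classify its elements, replace it by a small split structure (Lemma~\ref{lem:frame}), and then match the two halves of that structure.

One of the $g+1$ intervals $(k_i,k_{i+1}]$, $0\le i\le g$, contains no entry of $v$. Put $k=k_i$ for such an $i$, and let $n,\tau,r,d,c,m$ and $L=L(k)$ be the corresponding numbers. A colour is \emph{small} if it has at most $k$ elements. Every other colour has more than $F(k)$ elements, and is called \emph{large} if it is finite.

\begin{lemma}\label{lem:census}
Some $v'\in\Sp(\varphi)$ agrees with $v$ on the small and the infinite colours, and has values between $L$ and $\beta(L+1)$ on the large colours.
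\end{lemma}

\begin{proof}
Write the finite part of $v$ as $\mathbf{b}+\sum\alpha_j\mathbf{p}_j$ and replace every $\alpha_j>k$ by $L$. The corresponding $\mathbf{p}_j$ vanish on the small colours. For each large colour one of them is positive, since otherwise that colour would have at most $\beta(k+1)$ elements. The upper bound holds because $k\le L$. \qed
\end{proof}

Call the elements of small colours \emph{fixed}. There are at most $n$ of them. Like nominals, they cannot be copied.

\begin{definition}[Optional Members and Rigid Elements]
We write $z\prec x$, and call $z$ an \emph{optional member} of $x$, if $z\in x$ and $z$ belongs to no fixed subset of $x$. By recursion on the level, $x\in\Delta$ is \emph{rigid} if its colour is finite or if it is a set whose optional members are all rigid. Otherwise it is \emph{fluid}.
\end{definition}

A set is determined by its fixed subsets and its optional members. By induction, each level therefore has finitely many rigid elements. There are finitely many levels, so there are finitely many rigid elements in all. Hence a colour is infinite if and only if it has a fluid element. By definition, every fluid set has a fluid optional member.

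\begin{definition}[Type]
The \emph{label} $\lambda(x)$ is $x$ itself if $x$ is fixed, and the colour of $x$ otherwise; the two sorts of labels are regarded as distinct. We denote by
\[
\Con(x),\quad\Mem(x),\quad\Up(x),\quad\Down(x),\quad\Dis(x)
\]
the sets of labels of the successors of $x$ along $\rin$, $\rhas$, $\rsub$, $\rsup$ and $\rdis$ respectively. The \emph{epoch} of $x$ is the number of fixed elements of level at most $\lev(x)$. The \emph{type} of $x$ consists of its label, these five sets, its epoch, and whether it is rigid.
\end{definition}

We consider only types that occur in $\Delta$, and there are at most $\tau$ of them. The type of $x$ determines its colour and whether it is an atom (namely, whether $\Up(x)=\emptyset$). It also determines the fixed sets that contain $x$ and the fixed subsets of $x$. The truth of a link at $x$ depends only on the colour of $x$ and the five sets.

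\begin{definition}[Kings and Sources]
An element $x$ is a \emph{king} if in every chain $x_0\prec\dots\prec x_l=x$ with $l\geq0$, the types are pairwise different and $x_0$ is a set or a fixed atom. The set of kings is denoted by $K$. A set is \emph{hard} if all its optional members are kings, and \emph{soft} otherwise. A \emph{source} is a hard set that is not a king.
\end{definition}

\begin{lemma}\label{lem:kings}
Fixed elements are kings, kings are rigid, and kings that are sets are hard. We have $|K|\le r$. For every source $s$ there is a chain $x_0\prec\dots\prec x_l=s$ with $l\geq1$ such that $x_0,\dots,x_{l-1}$ are kings and $x_0$ has the type of $s$.
\end{lemma}

\begin{proof}
A fixed element has no optional members, so it is a king. Optional members of kings are kings. Hence kings that are sets are hard, and kings are rigid by induction on the level.

By induction on $h$, at most $r_h$ kings have only chains with at most $h$ elements. Indeed, such a king is a fixed atom, or is determined by a set of fixed elements and a set of kings counted by $r_{h-1}$. A chain ending in a king has at most $\tau$ elements, so $|K|\le r$.

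Some chain ending in the source $s$ violates the definition of a king. It has at least two elements, and all but the last are kings. So the violation is a repetition of the type of $s$. Take the part of the chain that starts at this repetition. \qed
\end{proof}

We next split the model. Points will play the part of individuals and classes the part of extensions.

\begin{definition}[Faithful Frame]
A \emph{frame} consists of \emph{points} and \emph{classes}. Each class has an extension, which is a set of points; membership, inclusion and disjointness refer to these extensions. Each point and each class has an \emph{origin} in $\Delta$, which for a class is a set. It inherits the label, type and level of its origin. The frame is \emph{faithful} if:
\begin{description}
\item[\rm(F1)] for a point with origin $z$, the labels of the classes containing it form $\Con(z)$; for a class with origin $x$, the labels of its points, of its superclasses, of its subclasses and of the classes disjoint from it form $\Mem(x)$, $\Up(x)$, $\Down(x)$ and $\Dis(x)$;
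\item[\rm(F2)] different rigid classes have different extensions;
\item[\rm(F3)] every fluid class $X$ has a fluid point that lies in no rigid subclass of $X$.
\end{description}
A point $p\in X$ is \emph{mandatory} in $X$ if the origin of $p$ belongs to a fixed subset of the origin of $X$. Otherwise it is \emph{optional} in $X$. A \emph{king point} is a point whose origin is a king.
\end{definition}

Whether $p\in X$ is mandatory depends only on the types of $p$ and $X$.

\begin{lemma}\label{lem:frame}
There is a faithful frame with at most $c$ points and classes in total such that:
\begin{description}
\item[\rm(a)] $p\in X$ implies $\lev(p)<\lev(X)$.
\item[\rm(b)] Each king is the origin of exactly one point, and each hard set of exactly one class. If $p$ has origin $z$ and $X$ has origin $x$, and $z$ is a king or $x$ is hard, then $p\in X$ if and only if $z\in x$.
\item[\rm(c)] If $X\subseteq Y$, then the mandatory points of $X$ are mandatory in $Y$.
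\item[\rm(d)] For each soft set $x$, some class of the same type and of level at most $\lev(x)$ has an optional point that is not a king point.
\item[\rm(e)] The type of each non-king is the type of a non-king point. Each type $t$ has a point $\topp(t)$ whose level is the greatest level of an element of type $t$.
\end{description}
\end{lemma}

\begin{proof}
\emph{A preorder on the sets in $\Delta$.} Number the rigid sets injectively, and give the fluid sets the number $\infty$. Let
\[
\kappa(x)=(\lev(x),\ \text{the number of rigid subsets of }x,\ \text{the number given to }x),
\]
ordered lexicographically. The map $\kappa$ takes finitely many values, and a rigid set shares its value with no other set. If $x\subsetneq y$ then $\kappa(x)\le\kappa(y)$. Indeed, the first two entries do not decrease, the second increases if $y$ is rigid, and the third entry of $y$ is $\infty$ otherwise.

The \emph{region} of $z$ is the set of fixed sets that contain $z$. Let $\Reg(x)$ be the set of regions of the elements of $x\setminus K$. Then $x$ is hard if and only if each region in $\Reg(x)$ contains a fixed subset of $x$. Put $x\trianglelefteq y$ if
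\[
\begin{array}{c}
\Mem(x)\subseteq\Mem(y),\quad \Down(x)\subseteq\Down(y),\quad \Up(x)\supseteq\Up(y),\\[2pt]
\Dis(x)\supseteq\Dis(y),\quad x\cap K\subseteq y,\quad \Reg(x)\subseteq\Reg(y),\quad \kappa(x)\le\kappa(y).
\end{array}
\]
This is a preorder that contains $\subseteq$. If $x\trianglelefteq y$ then $\lambda(x)\in\Down(y)$ and $\lambda(y)\in\Up(x)$. In particular, for fixed $a$ we have $a\trianglelefteq y$ if and only if $a\subseteq y$.

The \emph{kind} of a set $x$ consists of its type, $x\cap K$ and $\Reg(x)$. It determines whether $x$ is hard. A hard set is the only set of its kind, because it is the union of $x\cap K$ and its fixed subsets. In each kind choose one set with least $\kappa$ and one with greatest $\kappa$. Denote the choices for the kind of $x$ by $x^-$ and $x^+$, so that $x^-\trianglelefteq x\trianglelefteq x^+$. Let $R$ be the set of all chosen sets. Then $6|R|\le d$.

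\emph{The frame.} We use six copies of $R$, indexed by $\mathbb{Z}_6$. Witnesses for inclusion will lie in the same copy, and witnesses for disjointness in the opposite copy. A point with origin $z$ is a pair $(z,H)$, where $H$ is a set of pairs $(w,i)$ with $z\in w\in\Delta$ and $i\in\mathbb{Z}_6$. For a king $z$ there is one point, in which $H$ contains all such pairs. For a non-king $z$ we take all points with
\[
H=\{(a,i)\mid z\in a,\ a\text{ fixed},\ i\in\mathbb{Z}_6\}\ \cup\ \{(w,h)\mid z\in w\}\ \cup\ H_0 .
\]
Here $h\in\mathbb{Z}_6$, and $H_0$ is either empty or of the form $\{(x,i),(y,j)\}$, where the two pairs may coincide, $z\in x\cap y$, $i,j\notin\{h,h+3\}$, and
\begin{equation}\label{eq:side}
\text{if }j=i+3,\text{ then }\lambda(y)\notin\Dis(x)\text{ or }\lambda(x)\notin\Dis(y).
\end{equation}
For $y\in R$ and $j\in\mathbb{Z}_6$ let
\[
[y,j]=\{(z,H)\mid w\trianglelefteq y\text{ for some }(w,j)\in H\}.
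\]
The classes are the pairs $(y,[y,j])$, with origin $y$ and extension $[y,j]$. Equal pairs are the same class. There may be infinitely many points; we discard most of them at the end.

\emph{Membership.} If $(z,H)\in[y,j]$ then $z\in w\trianglelefteq y$ for some $w$. Hence
\[
\lambda(z)\in\Mem(y),\qquad \lambda(y)\in\Up(w)\subseteq\Con(z),\qquad \lev(z)<\lev(y).
\]
Conversely, let $z\in w$. Every point with origin $z$ lies in $[w^+,h]$ for some $h$. If $w\in R$, then each $[w,i]$ contains a point with origin $z$; for a non-king, take $H_0=\{(w,i)\}$. This proves (a) and the parts of (F1) on $\Con$ and $\Mem$. Applied to $w=x^-$, it also proves (d).

For a king $z$, the equivalence in (b) follows from the condition on $K$ in $\trianglelefteq$. Let $z$ be a non-king and $y$ hard. If $z\in w\trianglelefteq y$, then the region of $z$ is in $\Reg(y)$. It contains a fixed subset of $y$, so $z\in y$. Conversely, if $z\in y$ then $z\in a\subseteq y$ for a fixed $a$, and $(a,j)\in H$. So $[y,j]$ does not depend on $j$, and (b) follows.

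\emph{Inclusion.} For $x,y\in R$, it is clear that $x\trianglelefteq y$ implies $[x,i]\subseteq[y,i]$. We claim that
\begin{equation}\label{eq:incl}
[x,i]\subseteq[y,j]\quad\text{implies}\quad x\trianglelefteq y .
\end{equation}
This is immediate if $x\subseteq y$. Otherwise take $z\in x\setminus y$. It is not a king, by (b). Take a point with origin $z$, $H_0=\{(x,i)\}$ and $h\notin\{i,i+3,j\}$. It lies in $[x,i]$ and hence in $[y,j]$. No fixed set can witness the latter, as $z\notin y$. So the witness is $(x,i)$, and $x\trianglelefteq y$.

By (\ref{eq:incl}), superclasses and subclasses have only the labels that (F1) allows. All these labels occur: $x\subseteq w$ gives $[x,i]\subseteq[w^+,i]$, and $w\subseteq x$ gives $[w^-,i]\subseteq[x,i]$. Property (c) follows from (\ref{eq:incl}). So does (F2), because equal extensions force $\kappa(x)=\kappa(y)$.

\emph{Disjointness.} Let $x,y\in R$ with $\lambda(y)\notin\Dis(x)$. Then there is $z\in x\cap y$. The king point of $z$, or else a point with $H_0=\{(x,i),(y,j)\}$ and $h\notin\{i,i+3,j,j+3\}$, lies in $[x,i]\cap[y,j]$. So disjoint classes have only the labels that (F1) allows.

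Conversely, let $x\in R$ and let $y\in\Delta$ be a set disjoint from $x$. We show that $[x,i]$ and $[y^-,i+3]$ are disjoint. Suppose that $(z,H)$ lies in both. Then $H$ contains pairs $(x',i)$ and $(y',i+3)$ with $x'\trianglelefteq x$, $y'\trianglelefteq y$ and $z\in x'\cap y'$. If $z$ were a king, it would lie in $x\cap y$. Moreover
\[
\lambda(y')\in\Down(y)\subseteq\Dis(x)\subseteq\Dis(x'),
\]
and in the same way $\lambda(x')\in\Dis(y')$. If $x'$ or $y'$ were fixed, this would say that $x'\cap y'=\emptyset$. So neither is fixed. Only fixed sets occur in $H$ with index $h+3$, hence neither $i$ nor $i+3$ is $h$. Thus both pairs are in $H_0$, which contradicts (\ref{eq:side}). This completes (F1).

\emph{Fluid classes.} Let $x\in R$ be fluid and take a fluid $z\prec x$. It is not a king. Let $p$ be a point with origin $z$ and $H_0=\{(x,i)\}$. Let $p'$ have the same origin and the same $h$, but $H_0=\emptyset$. Then $p\in[x,i]$, and $p'\notin[x,i]$ because $z$ is optional. Suppose that $p\in[y,j]\subseteq[x,i]$. Since $p'\notin[y,j]$, the witness for $p\in[y,j]$ is $(x,i)$. So $x\trianglelefteq y$, and $y\trianglelefteq x$ by (\ref{eq:incl}). Hence $\kappa(x)=\kappa(y)$ and $y$ is fluid. This proves (F3).

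\emph{Discarding points.} Call two non-king points equivalent if they have the same type and lie in the same classes. Keep the king points, and keep one point of greatest level from each equivalence class. This preserves all the properties proved so far. It also gives (e), because each element of $\Delta$ was the origin of some point. At most $r+\tau2^d$ points remain. \qed
\end{proof}

Fix this frame. It may have far more points than classes, so they cannot yet be matched. The next operation produces exponentially many new classes from a few new points.

\begin{definition}[Twins and Versions]
A \emph{twin} of a point $p$ of the frame is a new point attached to $p$ and with the same origin. Suppose that finitely many twins have been created. A \emph{version} of a class $X$ is a pair $(X,Z)$, where $Z$ is a set of twins of optional points of $X$. It has the origin of $X$. Its extension consists of the points of $X$, all twins of the mandatory points of $X$, and $Z$. The \emph{least} version has $Z=\emptyset$, and the \emph{greatest} version has the largest possible $Z$.
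\end{definition}

\begin{lemma}\label{lem:versions}
Take all points and twins, and any set of versions that includes the least and the greatest version of every class. The result is a faithful frame.
\end{lemma}

\begin{proof}
The old points in a version of $X$ are exactly those of $X$, and its other points are twins of these. So a membership or inclusion in the new frame implies the corresponding one in the old frame. Also, two versions are disjoint exactly when their classes are.

Conversely, if $p\in X$, then $p$ lies in all versions of $X$ and its twins lie in the greatest one. If $X\subseteq Y$, then each version of $X$ is included in the greatest version of $Y$. By Lemma~\ref{lem:frame}(c), the least version of $X$ is included in each version of $Y$. This proves (F1).

Different versions of one class differ in their twins, and versions of different rigid classes differ in their old points. This proves (F2). The point that witnesses (F3) for $X$ does so for all versions of $X$. \qed
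\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sound}.}
Write $u\to t$ if $z\prec x$ for some $z$ of type $u$ and $x$ of type $t$. A type is \emph{ample} if it can be reached in zero or more steps from the type of a non-king. We create twins only for points of ample types. Three observations are needed.
\begin{itemize}
\item Types of fixed elements are not ample, since a fixed element is the only one of its type, is a king, and has no optional members.
\item Each large colour has an ample type, since it has more than $r\geq|K|$ elements.
\item A class whose type is not ample has only one version. Its origin is a king, and by Lemma~\ref{lem:frame}(b) its optional points do not have ample types.
\end{itemize}

We \emph{place} points and twins one after another. One whose origin is an atom can be placed at any time. To place any other, we must assign to it an unused version $(X,Z)$ of its own type, such that the optional points of $X$ and the twins in $Z$ are already placed. Mandatory points are dealt with at the end.

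Call a type \emph{ready} if it is a type of atoms, or if it has a class whose optional points are all placed and one of which has at least $m$ placed twins. In the second case at least $2^m$ versions are eligible. We will never have more than $\beta(L+1)<2^m$ points and twins of one colour. Hence a point or twin of a ready type can always be placed.

\emph{Stage 1.} Place the king points by increasing level. If the origin is a set, assign the least version of its class. By Lemma~\ref{lem:frame}(b), the optional points of that class are king points of lower level.

\emph{Stage 2.} For each source $s$, take the chain $x_0\prec\dots\prec x_l=s$ of Lemma~\ref{lem:kings}. All its types are ample. Let $X_j$ be the class of the hard set $x_j$, for $1\le j\le l$. Create and place twins $q_0,\dots,q_{ml-1}$ in this order, where $q_i$ is a twin of the point of $x_{i\bmod l}$. Assign $(X_l,\emptyset)$ to $q_0$. This version is unused because $s$ is not a king. For $i\geq1$, assign $(X_j,\{q_{i-1}\})$ to $q_i$, where $1\le j\le l$ and $j\equiv i\pmod l$. The types agree because $x_0$ and $x_l$ have the same type. Afterwards the point of $x_{l-1}$ has at least $m$ placed twins, so the type of $s$ is ready.

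\emph{Stage 3.} Go through the non-king points by increasing level, and place each together with $m$ new twins. We check that the type of such a point $p$ is ready. This is clear if its origin is an atom or a source. Otherwise the origin is soft, and we take the class given by Lemma~\ref{lem:frame}(d). By (a), its points have lower level than $p$, so they are all placed. One of its optional points is a non-king point, and so has $m$ placed twins. By (e), the types of all non-kings are ready after this stage.

\emph{Stage 4.} While some ample type is not ready, there are $z\prec x$ such that the type of $z$ is ample and ready and the type of $x$ is not ready. Then $x$ is a king, and hence so is $z$. Place $m$ new twins of the point of $z$. This makes the type of $x$ ready.

\emph{Stage 5.} Create $2c$ twins of $\topp(t)$ for each ample type $t$. The total number of points and twins is now at most
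\[
c+c^2m+cm+cm+2c^2\le L .
\]
For each large colour, choose an ample type $t$ of that colour. Create further twins of $\topp(t)$ until the colour has the size prescribed by $v'$ in Lemma~\ref{lem:census}. No more twins will be created, so the greatest versions are now determined.

Place the twins of this stage type by type, by increasing level of $\topp(t)$. Let $X$ be a class of type $t$. If $\topp(u)\in X$ then
\[
\lev(\topp(u))<\lev(X)\le\lev(\topp(t)).
\]
So when $t$ is reached, all twins of points of $X$ are placed, and every version of $X$ is eligible. We first assign the least and greatest versions of type $t$ that are still unused. There are at most $2c$ of them. The remaining twins can be placed because $t$ is ready.

\emph{The sketch.} Let $U$ consist of all points and twins, coloured and marked according to their types. Put $q\eps p$ if $q$ is in the extension of the version assigned to $p$.

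This relation is acyclic. Let $q\eps p$, where $p$ was assigned a version of $X$. Then $p$ and $X$ have the same type and hence the same epoch. By Lemma~\ref{lem:frame}(a), the epoch of $q$ is at most that of $p$. If $q$ is an optional point of $X$ or a twin of one, it was placed before $p$. Otherwise there is a fixed $a$ with $\lev(q)<\lev(a)\le\lev(X)$, and the epoch of $q$ is smaller. So the pair (epoch, time of placement) increases lexicographically along $\eps$.

All least and greatest versions have been assigned: by Stage~5 for ample types, and by Stage~1 for the others. By Lemma~\ref{lem:versions}, $U$ and the assigned versions form a faithful frame. The assignment is a type-preserving bijection from the sets of $U$ to these versions. Hence (F2) and (F3) give (S1) and (S2). By (F1), each element of $U$ has the same five sets of successor labels as its origin, which gives (S3).

Small colours have one point for each fixed element and no twins. Large colours have the sizes given by $v'$ and no fluid elements. Infinite colours have fluid points by Lemma~\ref{lem:frame}(e). So the census is $v'$, and (S4) holds. Finally $|U|\le g\beta(L+1)\le B$. If $\Delta$ is finite, then nothing is fluid. \qed

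\medskip
For the converse, we unfold a sketch into a structure of real sets.

\begin{definition}[Canonical Structure]
Let $U$ be a sketch. A member $z$ of a set $x$ is \emph{loose in $x$} if it is fluid and belongs to no rigid $y$ with $\rsub(y,x)$. Choose pairwise disjoint dense sets $Q_x\subseteq\mathbb{Q}$ for the fluid elements $x$. The canonical structure has one copy of each rigid element, and one copy of each fluid $x$ for every \emph{index} in $Q_x$. Copies keep their colour and their status as atom or set. A copy of $z$ is a member of a copy of $x$ if $z\eps x$ and, in case $z$ is loose in $x$, the first copy has a smaller index than the second.
\end{definition}

A rigid set has no loose members, so the indices in the last condition exist. By (S2), a set is fluid if and only if it has a loose member.

\begin{theorem}[Completeness]\label{thm:complete}
If $(\varphi,\Links)$ has a sketch, then it has a model. If the sketch has no fluid elements, then it has a finite model.
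\end{theorem}

\begin{proof}
We first show that the canonical structure is extensional. Each copy of $x$ contains copies of exactly the members of $x$. Suppose that copies of the sets $x$ and $y$ have the same members. Then $x$ and $y$ have the same extension, and so the same loose members. If there are none, both sets are rigid, and $x=y$ by (S1). If $z$ is loose in both, then the two copies have the same index because $Q_z$ is dense. Since the index sets are disjoint, the copies coincide.

Next we check the links. Membership or inclusion between copies implies the same relation between their originals. So does disjointness: if $z$ is a common member of $x$ and $y$, then its only copy, or a copy of sufficiently small index, lies in both given copies.

Conversely, if $\rho(x,y)$ holds in the sketch, then each copy of $x$ has a $\rho$-successor among the copies of $y$. This is clear for $\rdis$. For $\rin$ and $\rhas$ it holds because the index sets are unbounded in both directions. For $\rsub$ and $\rsup$, let $\rsub(x,y)$ hold. A member of $x$ that is loose in $y$ is also loose in $x$. If there is no such member, every copy of $x$ is included in every copy of $y$. Otherwise both sets are fluid, and inclusion holds whenever the index of the copy of $x$ is at most that of the copy of $y$. So the links hold by (S3).

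Membership chains of copies have at most $|U|$ elements. Let $S_0$ be a non-empty set of atoms that includes one atom for each copy of an atom. Replace each copy of a set recursively by the set of its members, as the function $\mathsf{set}$ of \cite{MRS14} does. By extensionality, this Mostowski collapse is an isomorphism onto a transitive domain $\Delta\subseteq S_{|U|}$.

The domain is at most countable, and its census is in $\Sp(\varphi)$ by (S4). Take an at most countable model of $\varphi$ with this census, and transfer its binary predicates to $\Delta$ along a colour-preserving bijection. Since $\varphi$ does not mention built-in roles, the result satisfies both $\varphi$ and $\Links$. \qed
\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:separate} and Theorems~\ref{thm:term}--\ref{thm:complete}. For finite models, the search is restricted to sketches without fluid elements.

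The result also applies to semantics in the style of HiLog \cite{Motik,KKH}. An \emph{intensional interpretation} is an ordinary interpretation with a partial function $\ext:\Delta\to\mathcal{P}(\Delta)$. Its classes are the elements on which $\ext$ is defined. Here $\rin(x,y)$ means $x\in\ext(y)$, the roles $\rsub$ and $\rdis$ are inclusion and disjointness of the extensions of classes, and $a\eqm A$ means $\ext(a^\Int)=A^\Int$. Membership may be circular. Requiring $\ext$ to be injective gives an extensional semantics without well-foundedness.

\begin{corollary}\label{cor:hilog}
Consistency of ontologies in $\Lg$ over intensional interpretations is decidable, with or without the requirement that $\ext$ be injective.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:separate} holds with the same proof, so let $(\varphi,\Links)$ be given. Introduce a concept name $\n{Obj}\equiv\neg\Set$ and an ordinary role $e$. Relativize $\varphi$ to $\n{Obj}$. Add that $\n{Obj}$ is non-empty, that $\Set\sqsubseteq\forall\rhas.\n{Obj}$, and that $e$ is a partial function from $\n{Obj}$ onto $\Set$, injective if required. Replace each link $E\equiv\exists\rho.X$ by $\n{Obj}\sqcap E\equiv\n{Obj}\sqcap C_\rho$, where
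\[
C_{\rin}=\exists\rin.\exists e^-.X,\qquad C_{\rhas}=\exists e.\exists\rhas.X,
\]
and $C_\rho=\exists e.\exists\rho.\exists e^-.X$ for the other three roles.

In a model of these axioms in the sense of Definition~\ref{def:model}, the atoms form an intensional model of $(\varphi,\Links)$ with $\ext=e$. Conversely, treat the elements of an intensional model as atoms and add the extensions of its classes as sets. The new axioms can be separated as in Lemma~\ref{lem:separate}, and Theorems~\ref{thm:term}--\ref{thm:complete} apply. \qed
\end{proof}

\section{Undecidable Extensions of $\Lg$}\label{sec:undec}

Twins and versions change how many members a class has and how many classes an object belongs to. The next theorem shows that no algorithm exists if the language can see both numbers.

\begin{theorem}[Counting Membership]\label{thm:count}
If the concepts ${\leq}1\,\rin.C$ and ${\leq}1\,\rhas.C$ are allowed, consistency is undecidable. This holds without ordinary roles, nominals, Mboxes and $\rdis$, both for Definition~\ref{def:model} and for the two semantics of Corollary~\ref{cor:hilog}.
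\end{theorem}

\begin{proof}
We reduce from the undecidable problem of tiling $\mathbb{N}\times\mathbb{N}$ with a finite set $D$ of tiles, subject to horizontal and vertical relations $H,V\subseteq D^2$ \cite{BGG}. Declare the names $A_0,A_1,B_0,B_1$ pairwise disjoint, and likewise the names $T_t$ for $t\in D$. For a list $\Lambda$ of the former, let
\[
\langle\Lambda\rangle=\forall\rhas.\bigsqcup\Lambda\ \sqcap\ \mathop{\sqcap}_{X\in\Lambda}(\exists\rhas.X\sqcap{\leq}1\,\rhas.X).
\]
Let $H_t$ be the union of the $T_{t'}$ with $(t,t')\in H$, and define $V_t$ similarly. Take the assertion $G_{00}(o)$ and, for $i,j\in\{0,1\}$ and $t\in D$, the axioms
\[
\begin{array}{l}
E_i\sqsubseteq\langle A_0,A_1\rangle,\quad A_i\sqsubseteq{\leq}1\,\rin.E_i,\qquad
F_j\sqsubseteq\langle B_0,B_1\rangle,\quad B_j\sqsubseteq{\leq}1\,\rin.F_j,\\[3pt]
G_{ij}\sqsubseteq\langle A_i,B_j\rangle\sqcap\bigsqcup_{t\in D}T_t,\\[3pt]
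G_{ij}\sqcap T_t\sqsubseteq\exists\rsub.\bigl(\langle A_0,A_1,B_j\rangle\sqcap\exists\rsup.E_i\sqcap\exists\rsup.G_{1-i,j}\\
\hspace{11em}{}\sqcap\forall\rsup.(\neg G_{1-i,j}\sqcup H_t)\bigr),\\[3pt]
G_{ij}\sqcap T_t\sqsubseteq\exists\rsub.\bigl(\langle A_i,B_0,B_1\rangle\sqcap\exists\rsup.F_j\sqcap\exists\rsup.G_{i,1-j}\\
\hspace{11em}{}\sqcap\forall\rsup.(\neg G_{i,1-j}\sqcup V_t)\bigr).
\end{array}
\]
Given a tiling, take atoms $a_x\in A_x$ and $b_y\in B_y$ for $x,y\in\mathbb{N}$, reading the subscripts of these concept names modulo 2. Add the sets $\{a_x,a_{x+1}\}\in E_x$, $\{b_y,b_{y+1}\}\in F_y$ and $\{a_x,b_y\}\in G_{xy}$, the last carrying the tile at $(x,y)$. Together with the sets $\{a_x,a_{x+1},b_y\}$ and $\{a_x,b_y,b_{y+1}\}$, they form a model in all three semantics.

Conversely, take a model. If $a\in A_i$ belongs to a class in $E_i$, then this class is unique; let $f(a)$ be its other member. Define $f'(b)$ in the same way for $b\in B_j$. Suppose that a class in $G_{ij}\sqcap T_t$ has members $a\in A_i$ and $b\in B_j$. The horizontal axiom gives a superclass with members $a,f(a),b$. So some class in $G_{1-i,j}$ has members $f(a),b$, and every such class is in $H_t$. The vertical case is symmetric. Start from the members $a,b$ of $o$. By induction, for all $x,y$ there is a class in $G_{xy}$ with members $f^x(a)$ and $f'^{\,y}(b)$. Any choice of such classes gives a tiling. \qed
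\end{proof}

The restriction on role axioms cannot simply be dropped either. If $\rin\sqsubseteq P$ were allowed for a simple role $P$, the proof could count $P$ and its inverse instead.

Even without counting, the list of built-in roles cannot be enlarged at will. Let $\rov$ relate two sets if they are different and have a common member. On sets, this is a Boolean combination of $\rsub$, $\rsup$ and $\rdis$.

\begin{theorem}[Overlapping]\label{thm:overlap}
If $\rov$ is added to the built-in roles, consistency in the sense of Definition~\ref{def:model} is undecidable. This holds without ordinary roles, nominals, Mboxes and number restrictions.
\end{theorem}

The proof, given in Appendix~\ref{app:proofs}, uses induction on the level in place of counting.

\section{Conclusions and Future Work}\label{sec:concl}

Membership, inclusion and disjointness of classes can be added to $\SROIQ$ with their exact meaning and a flexible well-founded hierarchy. Consistency remains decidable as long as these roles occur only in assertions and under $\exists$ and $\forall$.

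Our algorithm is not meant for implementation. The bound on the number of kings is a tower of exponentials, and we do not know whether the problem is elementary. Two variants also remain open. One adds a role for proper inclusion; Lemma~\ref{lem:versions} then fails, because it creates properly included classes of the same type. The other allows well-founded domains of infinite level; there may then be infinitely many rigid elements, and a type need not have a greatest level.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:overlap}.}
We use the following problem. Given tiles $D$, relations $H,V\subseteq D^2$, and sets of left, right and bottom tiles, is there $w\geq2$ such that $\{0,\dots,w-1\}\times\mathbb{N}$ has a tiling that respects the three borders? By the standard encoding of computations, it expresses that a Turing machine started on the empty tape runs forever in bounded space. This is undecidable: make a given machine count its steps on the tape, and enter a loop when it would halt.

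\emph{A ruler.} For a list $\Lambda$ of concepts, let
\[
[\Lambda]=\Set\sqcap\forall\rhas.\bigsqcup\Lambda\ \sqcap\ \mathop{\sqcap}_{X\in\Lambda}\exists\rhas.X .
\]
Put $N_0=\Set\sqcap\forall\rhas.\bot$ and $N_{i+1}=[N_i]$. These concepts describe $\emptyset,\{\emptyset\},\{\{\emptyset\}\}$ and so on. Let $q=2|D|$. Take pairwise disjoint names $Z_0,\dots,Z_{2q-1}$ with union $Z$, put $\n{Full}=[Z_0,\dots,Z_{2q-1}]$, and add
\[
\begin{array}{c}
Z\sqsubseteq\forall\rhas.Z,\qquad Z_j\sqsubseteq\forall\rov.\neg Z_j\ \text{ for all }j,\\[2pt]
Z_j\sqsubseteq[Z_{j-1}]\ \text{ for }j\notin\{0,q\},\\[2pt]
Z_0\sqsubseteq N_0\sqcup\n{Full},\qquad Z_q\sqsubseteq[N_0,\dots,N_{q-1}]\sqcup\n{Full}.
\end{array}
\]
Define $z_k=\{z_l\mid\max(0,k-2q)\le l<k\}$ if $q$ divides $k$, and $z_k=\{z_{k-1}\}$ otherwise. We claim that in every model $Z$ is a finite initial segment of this sequence, with $z_k\in Z_{k\bmod2q}$.

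Suppose that $z_0,\dots,z_{k-1}$ are in $Z$ as claimed. Let $x\in Z_j$ be a further element of $Z$ of least level. Its members are among $z_0,\dots,z_{k-1}$, and it is disjoint from the other elements of $Z_j$. We show that $x=z_k$ and $j\equiv k\pmod{2q}$.
\begin{itemize}
\item Let $j\notin\{0,q\}$. A member $z_l$ of $x$ has $l+1\equiv j$. If $l+1<k$, then $x$ would meet $z_{l+1}\in Z_j$. So $x=\{z_{k-1}\}$ and $j\equiv k$.
\item If $j=0$ and $x\in N_0$, then $x=z_0$, and $k=0$ because $x$ is new. If $j=q$ and $x\in[N_0,\dots,N_{q-1}]$, then $x=z_q$. Its members force $k\geq q$, and $k=q$ because $x$ is new.
\item Otherwise $j\in\{0,q\}$ and $x\in\n{Full}$, so $k\geq2q$. Let $k'$ be the greatest number below $k$ with $k'\equiv j$. The earlier elements of $Z_j$ cover $z_0,\dots,z_{k'-1}$, so $x\subseteq\{z_{k'},\dots,z_{k-1}\}$. As $x$ has at least $2q$ members, $k=k'+2q$ and $x=z_k$.
\end{itemize}
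The segment is finite because the levels of the $z_k$ increase.

Call $\{z_{iq},\dots,z_{iq+q-1}\}$ the $i$-th \emph{block}. Put $W=Z\sqcap\n{Full}$ and assert that $W$ has an instance. Then for some $w\geq2$, the elements of $W$ are exactly the unions of blocks $i$ and $i+1$ for $0\le i\le w-2$. We call them \emph{windows}. The first window is the one in $\exists\rhas.N_0$, and the last is the one in $\neg\exists\rin.W$. A window has exactly one member in each $Z_j$. If it lies in $Z_j$, then its left block consists of its members in $Z_j,\dots,Z_{j+q-1}$.

\emph{Rows.} Identify the $q$ positions in a block with the pairs of a \emph{track} $e\in\{0,1\}$ and a tile. For a list $\Lambda$ of the names $Z_j$, requiring a window to be in $\exists\rsup.([\Lambda]\sqcap X)$ forces one specific subset of it to be in $X$. Finitely many such axioms force the following sets into new concept names:
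\begin{itemize}
\item into $\n{Slot}_e$, the part of each block that is on track $e$;
\item into $\n{Bad}$, each pair of elements on the same track of adjacent blocks whose tiles violate $H$, and each singleton from the first or last block whose tile violates the left or right border respectively;
\item into $\n{Bad}_e$, each pair in one block with a tile $t$ on track $e$ and a tile $t'$ on track $1-e$ such that $(t,t')\notin V$.
\end{itemize}
For $e\in\{0,1\}$ add
\[
\n{Row}_e\sqsubseteq\forall\rdis.\neg\n{Slot}_e\sqcap\forall\rsup.\neg\n{Bad}\sqcap\exists\rsub.(\forall\rsup.\neg\n{Bad}_e\sqcap\exists\rsup.\n{Row}_{1-e}).
\]
Assert that an individual $o$ is in $\n{Row}_0$ and that each of its members is in some $Z_j$ that stands for a bottom tile.

In a model there are sets $y_0=o^\Int,y_1,\dots$ with $y_i\in\n{Row}_{i\bmod2}$ such that $y_i\cup y_{i+1}$ includes no element of $\n{Bad}_{i\bmod2}$. Each $y_i$ meets track $i\bmod2$ of each of the $w$ blocks. Choosing one element from each of these intersections gives a tiling.

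Conversely, given a tiling of width $w$, let $\Delta$ consist of all subsets of $\{z_0,\dots,z_{wq-1}\}$. It is finite and transitive, and contains $z_0,\dots,z_{wq}$. Let these elements form $Z$. Let $\n{Slot}_e$, $\n{Bad}$ and $\n{Bad}_e$ contain just the sets listed above. Let $\n{Row}_e$ contain the rows of parity $e$, written on track $e$, and let $o$ denote the bottom row. The union of two consecutive rows witnesses the last conjunct of the row axiom, and all other axioms hold by construction. \qed

\end{document}
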